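# Pooling Heterogeneous Networks without a Parametric Model: The Minimax Rate for the Shared Latent Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ networks on the same $n$ nodes, where each node has one latent vector shared by all networks and another specific to each network. Existing theory shows that pooling reduces the total squared error of the shared vectors to order $1/T$, but it assumes a known likelihood and an inner-product structure. We remove both assumptions. Each network has an unknown edge distribution and its own unknown kernel, which is $\beta$ times differentiable on a latent space of dimension at most $d$. The shared vectors are then defined up to a smooth change of coordinates. We prove that their minimax rate is $1/T+n^{1-2\beta/d}$, up to logarithmic factors, and that it is attained in polynomial time. The oracle rate therefore survives for up to $n^{2\beta/d-1}$ networks, and for any polynomial number of networks when the kernels are infinitely differentiable. If $\beta\le d/2$, no number of networks improves the worst-case rate available from two.

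## 1 Introduction

Many data sets record several kinds of relationship among the same units, such as friendship, advice and collaboration within a firm. Latent space models (Hoff et al., 2002) describe such a network by placing its nodes in a Euclidean space. When several networks are observed, some coordinates of a node may act in all of them and others in only one.

MacDonald et al. (2022) formalized this by giving node $i$ a shared vector $z_i$ and an individual vector $w_{t,i}$ in network $t$. In the inner-product form of their model, the expected edge weight is $\mu(\langle z_i,z_j\rangle+\langle w_{t,i},w_{t,j}\rangle)$. Tian, Sun and He (2024) studied how much is gained by pooling the networks. For edges from a known exponential family, they estimate the shared vectors with total squared error $1/T+1/n$, up to logarithmic factors. This is the oracle rate when $T\lesssim n$.

Their procedure uses the link $\mu$ to obtain low-rank matrices, the inner product to intersect column spaces, and the likelihood to remove the effect of the individual vectors. They name misspecification as an important open direction. This raises a basic question: is the gain from pooling a property of the parametric model, or does it follow from sharing alone?

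We answer the question by allowing the expected edge weight in each network to be an arbitrary smooth, nondegenerate function of the two nodes' latent vectors. For integer smoothness $\beta\ge2$ and latent dimension $d$, we prove that the minimax rate is, up to logarithmic factors,

$$
\frac1T+n^{1-2\beta/d}. \tag{1}
$$

Thus the oracle rate requires no link, inner product or likelihood. When $\beta>d$, it even persists beyond $T\asymp n$. The second term is a limit to pooling that comes from not knowing the kernels, and it is small only when $\beta>d/2$.

Section 2 describes the model, Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

*Notation.* We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ for a constant $C$ that does not depend on $(n,T)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $\|\cdot\|$. The norm $\|\cdot\|_\infty$ is the largest absolute value of a function, or the largest absolute entry of a vector or matrix. For a function on a unit cube with $r$ continuous derivatives, $\|g\|_{C^r}=\max_{|\gamma|\le r}\|\partial^\gamma g\|_\infty$. Throughout, $\ell=\beta-1$, and a *polynomial* in the latent coordinates has total degree at most $\ell$.

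## 2 Model for heterogeneous networks

### 2.1 Latent space model with unknown kernels

We observe $T\ge2$ undirected networks with edge weights $A_{t,ij}$, $1\le i<j\le n$. Node $i$ has a shared vector $z_i\in[0,1]^k$ and individual vectors $w_{t,i}\in[0,1]^{k_t}$, where $k,k_t\ge1$. Put

$$y_{t,i}=(z_i,w_{t,i}),\qquad d_t=k+k_t,\qquad d=\max_t d_t,\qquad Z=[z_1,\dots,z_n]^\top.$$

Given all latent vectors, the edges are independent and

$$
\mathbb E(A_{t,ij}\mid\text{latent vectors})=f_t(y_{t,i},y_{t,j}). \tag{2}
$$

The symmetric kernels $f_1,\dots,f_T$ are unknown and unrelated to one another. The edge distributions are also unknown, so binary, count and continuous networks can be pooled together. The dimensions are bounded and known.

### 2.2 Identifiability

Let $\phi$ be a diffeomorphism of $[0,1]^k$. Replacing $z_i$ by $\phi(z_i)$ and composing the kernels with $\phi^{-1}$ leaves the law of the data unchanged. Smooth changes of coordinates therefore play the role that rotations play in inner-product models. For a constant $K$, define

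$$
\mathcal G(K)=\big\{\phi:[0,1]^k\to\mathbb R^k:\ \|\phi\|_{C^\beta}\le K,\ \ \|\phi(z)-\phi(z')\|\ge\|z-z'\|/K\ \text{ for all }z,z'\big\},
$$

$$
\operatorname{dist}_K^2(\hat Z,Z)=\inf_{\phi\in\mathcal G(K)}\sum_{i=1}^n\|\hat z_i-\phi(z_i)\|^2. \tag{3}
$$

A small loss means that $\hat z_i$ retains all of $z_i$ and almost nothing of the individual vectors.

### 2.3 Oracle rate and challenges

Each $z_i$ enters about $nT$ edges, so the oracle rate for (3) is $n\cdot(nT)^{-1}=1/T$. There are three obstacles to reaching it under (2).

1. *There are no low-rank matrices to intersect.* The shared space must instead be recognized as the set of nodal quantities that vary smoothly in every network.
2. *Bias does not average out.* One network locates a node only to accuracy $n^{-1/2}$. Nonlinear functions of these noisy locations are biased, and the bias can be the same in every network.
3. *The ambiguity is infinite-dimensional.* An estimate that is nearly a function of $z_i$ may be a very rough function. Its smoothness must be controlled at an accuracy far below the noise level of any one network.

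## 3 Estimation of the shared latent space

The procedure has three stages:

- (a) build noisy coordinates within each network;
- (b) find the nodes whose shared vectors are close;
- (c) pool local linear equations that hold for smooth functions of $z_i$, and solve them.

Put $\Lambda=\log(nT)$. We use the two bandwidths

$$
h_0=\Lambda^4n^{-1/d},\qquad h=\max\Big\{\Lambda^5n^{-1/d},\ \big(\Lambda^8/(nT)\big)^{1/(2\beta)}\Big\}, \tag{4}
$$

each rounded up to the reciprocal of an integer.

Split the nodes into fixed sets $V_1,V_2,V_3$ of nearly equal size. The construction is run twice. In run $r\in\{1,2\}$, the nodes of $V=\{1,\dots,n\}\setminus V_r$ are called *targets*. The set $V_r$ is split into nearly equal parts $S_0,\dots,S_\ell,S_*$, and the nodes of $S_*$ are called *landmarks*.

### 3.1 Individual coordinates

For targets $i,i'$, a landmark $a$ and $0\le l\le\ell$, define

$$
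x^{(l)}_{t,ia}=\frac1{|S_l|}\sum_{j\in S_l}A_{t,ij}A_{t,ja},\qquad D_t(i,i')=\max_{a\in S_*}\big|x^{(0)}_{t,ia}-x^{(0)}_{t,i'a}\big|. \tag{5}
$$

Each $x^{(l)}_{t,ia}$ is a smooth function of $y_{t,i}$ plus centered noise. Copy $l=0$ makes all discrete choices below. The other copies supply independent noise.

### 3.2 Shared neighborhood hunting

Join two targets if $D_t(i,i')\le K_1h_0$ for at least one $t$. Let $\rho(i,i')$ be $h_0$ times the shortest-path distance in this graph. One step changes $z$ by only $O(h_0)$. By alternating between networks, however, a path can reach any value of the individual vectors in logarithmically many steps. Hence $\rho$ measures distance in the shared space alone.

### 3.3 Refinement by unbiased local residuals

Fix a network $t$ and a target $o$, and define the *patch* $b=b(t,o)=\{i\in V:D_t(i,o)\le K_1h\}$. Given landmarks $a_1,\dots,a_{d_t}$, define $\xi_i^{(l)}\in\mathbb R^{d_t}$ by

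$$
\xi^{(l)}_{iq}=\big(x^{(l)}_{t,ia_q}-x^{(0)}_{t,oa_q}\big)/h .
$$

Choose the landmarks that maximize $\det\sum_{i\in b}\xi_i^{(0)}\xi_i^{(0)\top}$, breaking ties by a fixed rule. For a multi-index $\alpha$ with $|\alpha|\le\ell$, let $q_1\le\dots\le q_{|\alpha|}$ list each index $q$ exactly $\alpha_q$ times. Form two matrices of monomials, with rows $i\in b$:

$$
\tilde B_{i\alpha}=\prod_{l=1}^{|\alpha|}\xi^{(0)}_{iq_l},\qquad \hat B_{i\alpha}=\prod_{l=1}^{|\alpha|}\xi^{(l)}_{iq_l}.
$$

Ordinary regression on $\hat B$ would invert a random matrix and create bias. We avoid the inverse. For matrices $\tilde X,X$ of this shape, put $G=\tilde X^\top X/|b|$ and

$$
\mathcal R(\tilde X,X)=\det(G)\,\mathrm I-|b|^{-1}X\operatorname{adj}(G)\tilde X^\top, \tag{6}
$$

where $\operatorname{adj}$ is the adjugate.

**Proposition 1.**

*(i) $\mathcal R(\tilde X,X)X=0$.*

*(ii) If $X$ has full column rank, then $\mathcal R(X,X)=\det(G)(\mathrm I-\Pi)$, where $\Pi$ is the orthogonal projection onto its column space.*

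*(iii) If $\tilde X$ is fixed and the rows of $X$ are independent and integrable, then $\mathbb E\,\mathcal R(\tilde X,X)=\mathcal R(\tilde X,\mathbb EX)$.*

Let $\hat R_{t,o}=\mathcal R(\tilde B,\hat B)$, padded with zeros to size $n\times n$. For each target $j$, pool these matrices:

$$
\hat L_j=\frac1T\sum_{t=1}^T\ \sum_{o:\ \rho(j,o)\le K_2h}\frac{\hat R_{t,o}}{|b(t,o)|}. \tag{7}
$$

### 3.4 Algorithm details

We look for a matrix $U$ with $\hat L_jU\approx0$ for all $j$. To exclude collapsed solutions, we prescribe its values roughly at a bounded number of nodes.

**Algorithm 1.**

1. Compute the matrices $\hat L_j$ in both runs.
2. In run 1, choose a maximal set $\mathcal N$ of targets whose pairwise $\rho$-distances exceed $\tau$. If $|\mathcal N|>\log n$, return $0$.
3. List all arrays $(\zeta_o)_{o\in\mathcal N}$ of points in $\tau\mathbb Z^k\cap[0,1]^k$ such that $\|\zeta_o-\zeta_{o'}\|\ge\rho(o,o')/K_3-K_3\tau$ for all $o,o'\in\mathcal N$.
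4. For each array, test whether some $U=[u_1,\dots,u_n]^\top\in[0,1]^{n\times k}$ satisfies

$$
\|\hat L_jU\|_\infty\le K_3h^\beta\quad\text{for all }j\text{ in both runs}, \tag{8}
$$

$$
\|u_i-\zeta_o\|_\infty\le K_3\tau\quad\text{whenever }o\in\mathcal N\text{ and }\rho(i,o)\le\tau\text{ in run 1}. \tag{9}
$$

5. Return any feasible $U$ as $\hat Z$. If there is none, return $0$.

Each test is a linear program, so the running time is polynomial in $(n,T)$.

**Condition 1.** The constants $K_1,K_2,K_3$ are sufficiently large and $\tau$ is sufficiently small. They are chosen in this order, and depend only on $d$, $\beta$ and the constant $M$ of Section 4.

### 3.5 Related works

Table 1 compares (1) with the closest network results. Xie and Huang (2026) and Liu et al. (2026) develop inference for related multilayer models with known links and bilinear structure. Yang and Ma (2025) and Song et al. (2026) give minimax theory for shared subspaces of low-rank matrices. Nonparametric multilayer methods such as that of Song and Olhede (2026) allow unknown kernels, but take the whole latent variable of a node to be shared.

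**Table 1.** Errors for the shared vectors, up to logarithmic factors. The first row follows Table 1 of Tian et al. (2024).

| | Kernel | Edge law | Error | Oracle rate for |
|---|---|---|---|---|
| MacDonald et al. (2022) | bilinear | Gaussian | $1/T$ | $T=o(n^{1/2})$ |
| Tian et al. (2024) | inner product, known link | known family | $1/T+1/n$ | $T\lesssim n$ |
| This work | unknown, varies with $t$ | unknown | $1/T+n^{1-2\beta/d}$ (minimax) | $T\lesssim n^{2\beta/d-1}$ |

The parametric results allow fixed latent vectors and identify them up to a linear map. Our theorem assumes random latent vectors and uses the loss (3), so it does not imply those results.

The qualitative idea of extracting a common variable from nonlinear views is not new. Alternating between views to forget their private variables is due to Lederman and Talmon (2018); see also Talmon and Wu (2019). Dietrich et al. (2022) describe the common variable through jointly smooth functions. Gresele et al. (2019), von Kügelgen et al. (2021) and Lyu et al. (2022) prove identifiability up to invertible maps. Lyu et al. (2022) and Han et al. (2026) also give finite-sample bounds. To our knowledge, this literature contains neither a minimax rate for the common variable nor a $1/T$ gain from pooling $T$ views.

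Several of our tools also have precedents:

- The distance $D_t$ is a variant of the one in Zhang et al. (2017), and shortest paths are used as in Tenenbaum et al. (2000). Rubin-Delanchy (2020) shows how general kernels place node embeddings near a manifold.
- Products of replicates are standard for polynomial errors-in-variables models (Hausman et al., 1991).
- Dereziński and Mahoney (2019) use determinant weights to remove inversion bias.
- Deducing smoothness from local polynomial approximation goes back to Campanato (1964).
- Lower bounds from perturbations on sparsely occupied cells appear in Robins et al. (2009).

## 4 Theory for estimating the shared latent space

Fix an integer $\beta\ge2$ and a constant $M\ge1$.

**Condition 2.** The vectors $(z_i,w_{1,i},\dots,w_{T,i})$ are independent and identically distributed over $i$, and:

(i) each $y_{t,i}$ has a density on $[0,1]^{d_t}$ with values in $[1/M,M]$;

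(ii) at least $T^2/M$ ordered pairs $(t,s)$ are *separated*, meaning that the law of $(z_i,w_{t,i},w_{s,i})$ is at least $1/M$ times Lebesgue measure on $[0,1]^{k+k_t+k_s}$.

Separation is the nonlinear counterpart of the linear independence of $[Z,W_t,W_s]$ in Tian et al. (2024). The individual vectors may depend on $z_i$ and on one another. They may even coincide across large groups of networks.

**Condition 3.** Each $f_t$ is measurable and, for all $y,y'\in[0,1]^{d_t}$,

$$\|f_t(\cdot,y')\|_{C^\beta}\le M,\qquad \|f_t(y,\cdot)-f_t(y',\cdot)\|_{L^2}\ge\|y-y'\|/M.$$

**Condition 4.** $\mathbb E\{\exp(|A_{t,ij}|/M)\mid\text{latent vectors}\}\le2$.

**Remark 1.** Let $\mu_t$ have $\beta$ uniformly bounded derivatives, be bounded itself, and have $|\mu_t'|$ bounded away from zero. Condition 3 then holds for the inner-product kernel $\mu_t(\langle y,y'\rangle)$, the distance kernel $\mu_t(\|y-y'\|^2)$, and the degree-corrected kernel $\mu_t(w+w'+\langle z,z'\rangle)$ with scalar $w$. In each case, the arguments of $\mu_t$ at $(y,x)$ and $(y',x)$ differ by an affine function of $x$ whose coefficient vector has norm $\gtrsim\|y-y'\|$. The algorithm need not know which form a network has.

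**Theorem 1.** *Assume Conditions 1–4, and let $\hat Z$ be the output of Algorithm 1. There are constants $K,C$, depending only on $(d,\beta,M)$, with the following property. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $\log^{5d}(nT)/n\le c_\varepsilon$,*

$$
\Pr\left[\operatorname{dist}_K^2(\hat Z,Z)>C\left\{\frac{\log^8(nT)}T+n^{1-2\beta/d}\log^{10\beta}(nT)\right\}\right]\le(nT)^{-\varepsilon}.
$$

Both terms are necessary.

**Theorem 2.** *Let $k_t=d-k\ge1$ for all $t$, and let $M$ exceed a constant depending on $(d,\beta)$. For every $K$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge2$,*

$$
\inf_{\hat Z}\ \sup\ \Pr\left[\operatorname{dist}_K^2(\hat Z,Z)\ge c\left\{\frac1T+n^{1-2\beta/d}\right\}\right]\ge\frac12 .
$$

*The infimum is over all estimators. The supremum is over models (2) with binary edges that satisfy Conditions 2–4.*

For $T$ at most polynomial in $n$, the two theorems determine the minimax rate up to powers of $\log n$. If $\beta\le d/2$, two networks already attain the best worst-case rate. If $\beta>d/2$, the error falls like $1/T$ until $T$ is about $n^{2\beta/d-1}$, and then stops falling.

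Taking an integer $\beta\ge d(a+2)/2$ in Theorem 1 gives the following.

**Corollary 1.** *Assume Conditions 2 and 4, and assume that Condition 3 holds for every $\beta$, with $M$ depending on $\beta$. For every $a>0$, Algorithm 1 with a suitable $\beta$ has loss $O\{\log^8(nT)/T\}$ with probability tending to one, uniformly over $2\le T\le n^a$.*

Under Condition 2, this covers the logistic, Poisson and Gaussian models of Tian et al. (2024), without knowledge of the link and for any polynomial number of networks.

## 5 Discussions

The oracle gain from pooling follows from sharing and smoothness alone. Its limit comes from the spacing $n^{-1/d}$ between nodes within one network. A node with no neighbor at that distance can be moved by $n^{-\beta/d}$, and the kernel can be deformed so that the move is invisible.

Several questions remain. The lower bound uses two groups of networks that repeat their individual vectors, much as in Case (C) of Tian et al. (2024). A smaller second term may be possible when all individual vectors are independent. We have treated dense networks with known dimensions and smoothness, and have not optimized the logarithmic factors. Algorithm 1 is designed to establish the rate, and its numerical behavior has not been studied.

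---

# Supplementary Material

**Notation.** In Sections A–C, put $\sigma=\Lambda^3n^{-1/2}$ and $\delta=h+1/\Lambda$. By taking $c_\varepsilon$ small, we may assume that $n$ and $\Lambda$ are as large, and $h$ and $\delta$ as small, as needed. Since $d\ge2$, (4) gives

$$
\sigma\le h_0/\Lambda,\qquad \Lambda h_0\lesssim h,\qquad nh_0^d\ge\Lambda^2,\qquad \sigma\Lambda/\sqrt T\le h^\beta. \tag{S1}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\Lambda^2}$. This property is preserved under $(nT)^{O(1)}$ intersections, and it implies the probability bound in Theorem 1. Constants may depend on $(d,\beta,M)$ and on those of $K_1,K_2,K_3$ already chosen, but not on $\tau$. Until Section C.4 we work within one run.

For $\lambda\in\{h_0,h\}$, partition each unit cube into grid cubes of side $\lambda$. A *block* is a box $Q\subset[0,1]^k$ each of whose sides consists of one, two or three consecutive grid intervals. Put $I(Q)=\{i\in V:z_i\in Q\}$. The letter $P$ denotes a grid cube in $[0,1]^{k_t}$. Let $\mathcal F_t(Q)$ be the space of functions on $Q\times[0,1]^{k_t}$ that are polynomial on each $Q\times P$. For $F\in\mathcal F_t(Q)$, the average $\bar F(z)=\int F(z,w)\,dw$ is a polynomial on $Q$.

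## A Proof of Proposition 1

Part (i) follows from $\operatorname{adj}(G)G=\det(G)\mathrm I$, and (ii) from $\operatorname{adj}(G)=\det(G)G^{-1}$.

For (iii), let $m$ be the number of columns of $X$. The bordered determinant formula and the Cauchy–Binet formula give, for fixed vectors $u,v$,

$$
|b|^m\,v^\top\mathcal R(\tilde X,X)u=\det\big([\tilde X,v]^\top[X,u]\big)=\sum_{I\subset b,\ |I|=m+1}\det[\tilde X,v]_I\,\det[X,u]_I .
$$

Here the subscript selects rows. The right side is affine in each row of $X$ separately. By independence, taking expectations replaces each row by its mean. ∎

## B Preliminary Lemmas

**Lemma 1.** *W.o.p., the following hold at both scales and for every block $Q$.*

*(i) For $S\in\{V,V_3,S_*\}$, all $t,P$ and all polynomials $p$,*

$$\sum_{i\in S:\ y_{t,i}\in Q\times P}p(y_{t,i})^2\asymp n\int_{Q\times P}p^2.$$

*(ii) For every separated pair $(t,s)$, all $F\in\mathcal F_t(Q)$ and all $G\in\mathcal F_s(Q)$,*

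$$\sum_{i\in I(Q)}\{F(y_{t,i})-G(y_{s,i})\}^2\gtrsim n\int_Q\!\int\!\!\int\{F(z,w)-G(z,w')\}^2\,dw\,dw'\,dz.$$

*Proof.* Each statement compares two quadratic forms on a space of functions $H$ of dimension $O(\lambda^{-d})$. On each space,

$$\sup H^2\lesssim\lambda^{-d}\int H^2.$$

In (i), this follows by rescaling the box. In (ii), write

$$F-G=(F-\bar F)-(G-\bar G)+(\bar F-\bar G).$$

The three terms are orthogonal for Lebesgue measure. Each is piecewise polynomial on boxes with sides of order $\lambda$ in at most $d$ variables, so each satisfies the bound.

Let $\psi$ be the vector formed by a Lebesgue-orthonormal basis of the space, extended by zero. Then $\|\psi\|^2\lesssim\lambda^{-d}$. Evaluated at different nodes, the matrices $\psi\psi^\top$ are independent. By Condition 2, their expectation is at least $M^{-1}\mathrm I$, and in (i) it is at most $M\,\mathrm I$. Apply Lemma 9 with $n\lambda^d\ge\Lambda^2$. ∎

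In particular, each box $Q\times P$ contains $\asymp n\lambda^{d_t}$ nodes of each set $S$.

Let $\nu_t$ be the law of $y_{t,i}$, and define

$$
\Gamma_t(y,v)=\int f_t(y,x)f_t(v,x)\,d\nu_t(x),\qquad \Phi^{(l)}_{t,a}(y)=\frac1{|S_l|}\sum_{j\in S_l}f_t(y,y_{t,j})A_{t,ja}.
$$

**Lemma 2.** *On the event of Lemma 1, for all $t,y,y'$:*

*(i) $\max_{a\in S_*}|\Gamma_t(y,y_{t,a})-\Gamma_t(y',y_{t,a})|\asymp\|y-y'\|$;*

*(ii) there are $d_t$ landmarks whose gradients $\nabla_y\Gamma_t(y,y_{t,a})$ have determinant $\gtrsim1$ in absolute value.*

*Proof.* Put $r=\|y-y'\|$ and $g=\Gamma_t(y,\cdot)-\Gamma_t(y',\cdot)$. Condition 3 gives $\|g\|_{C^2}\lesssim r$, which proves the upper bound. Also,

$$g(y)-g(y')=\int\{f_t(y,x)-f_t(y',x)\}^2d\nu_t(x)\gtrsim r^2,$$

so $\|g\|_{C^1}\gtrsim r$. Lemma 11 with a small $\eta$ then gives $\|g\|_\infty\gtrsim r$. Every point lies within $O(h_0)$ of a landmark, and $g$ is $O(r)$-Lipschitz. This proves (i).

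Let $y'\to y$ in (i). We obtain $\max_a|e^\top\nabla_y\Gamma_t(y,y_{t,a})|\ge c$ for every unit vector $e$, first for interior $y$ and then for all $y$ by continuity. Choose landmarks successively, each time taking $e$ orthogonal to the gradients already chosen. The resulting determinant is at least $c^{d_t}$ in absolute value. ∎

Call the edges between $V$ and $S_1\cup\dots\cup S_\ell$ *fresh*. Let $\mathcal H$ be the σ-field generated by the latent vectors and all other edges. The distances $D_t$ and $\rho$, the patches, the chosen landmarks, the matrices $\tilde B$ and the functions $\Phi^{(l)}_{t,a}$ are all $\mathcal H$-measurable.

**Lemma 3.** *There is an event $\Omega_0\in\mathcal H$, holding w.o.p., on which the conclusions of Lemma 1 hold, all edges $A_{t,ja}$ in (5) satisfy $|A_{t,ja}|\le\Lambda^2$, and*

$$
\|\Phi^{(l)}_{t,a}\|_{C^\beta}\lesssim1,\qquad \|\Phi^{(l)}_{t,a}-\Gamma_t(\cdot,y_{t,a})\|_{C^1}\lesssim\sigma\qquad\text{for all }t,a,l. \tag{S2}
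$$

*On $\Omega_0$, the bound*

$$
\max_{i\in V,\,a\in S_*}\big|x^{(l)}_{t,ia}-\Phi^{(l)}_{t,a}(y_{t,i})\big|\le\sigma \tag{S3}
$$

*also holds for $l=0$ and all $t$. Moreover, let $\Omega_t$ be the event that (S3) holds in network $t$ for all $l\ge1$. Then $\Pr(\Omega_t^c\mid\mathcal H)\le Ce^{-c\Lambda^2}$ on $\Omega_0$.*

*Proof.* The bound on the edges follows from Condition 4. By Lemma 10, $|S_l|^{-1}\sum_j|A_{t,ja}|\lesssim1$ w.o.p. This gives the first part of (S2).

Fix $y$ and $|\gamma|\le1$. Given the latent vectors, Lemma 10 shows that w.o.p. $\partial^\gamma\Phi^{(l)}_{t,a}(y)$ is within $\Lambda/\sqrt n$ of

$$|S_l|^{-1}\sum_{j\in S_l}\partial_y^\gamma f_t(y,y_{t,j})f_t(y_{t,j},y_{t,a}).$$

Given $y_{t,a}$, the same lemma shows that w.o.p. this average is within $\Lambda/\sqrt n$ of $\partial_y^\gamma\Gamma_t(y,y_{t,a})$. A grid of mesh $1/n$ and the $C^2$ bounds make the estimate uniform in $y$.

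Finally, the difference in (S3) equals $|S_l|^{-1}\sum_j\{A_{t,ij}-f_t(y_{t,i},y_{t,j})\}A_{t,ja}$. Condition on everything except the edges between $V$ and $S_0$ when $l=0$, and on $\mathcal H$ when $l\ge1$. The summands are then independent and centered, with sub-exponential norm $O(\Lambda^2)$. Lemma 10 bounds the failure probability by $2e^{-c\Lambda^2}$ for each $(i,a,l)$. ∎

By Lemmas 2 and 3, on $\Omega_0$ we have $D_t(i,j)+h_0\asymp\|y_{t,i}-y_{t,j}\|+h_0$. Fix $K_1$ so large that, for $\lambda\in\{h_0,h\}$,

$$
\|y_{t,i}-y_{t,j}\|_\infty\le3\lambda\ \Longrightarrow\ D_t(i,j)\le K_1\lambda\ \Longrightarrow\ \|y_{t,i}-y_{t,j}\|\lesssim\lambda. \tag{S4}
$$

**Lemma 4.** *On $\Omega_0$, all targets satisfy $\|z_i-z_j\|\lesssim\rho(i,j)\lesssim\|z_i-z_j\|+h$.*

*Proof.* By (S4), each step of a path changes $z$ by $O(h_0)$. This proves the first inequality.

For the second, fix a separated pair $(t,s)$ and a grid cube $Q$ at scale $h_0$. Start from a set $J_0$ consisting of one node of $I(Q)$. Given $J_m$, let $U_m$ and $U_m'$ be the unions of the grid cubes that contain some $w_{t,i}$, respectively some $w_{s,i}$, with $i\in J_m$. Put

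$$J_{m+1}=\{i\in I(Q):w_{t,i}\in U_m\text{ or }w_{s,i}\in U_m'\}.$$

By (S4), every node of $J_m$ is within $m$ steps of the starting node. Let $u_m,u_m'$ be the volumes of $U_m,U_m'$, and put $r_m=u_m+u_m'$.

Apply Lemma 1(ii) to the indicators of $U_m$ and $U_m'$. At least $cnh_0^k(r_m-2u_mu_m')$ nodes of $I(Q)$ satisfy exactly one of the two memberships. Each such node has $w_{t,i}\in U_{m+1}\setminus U_m$ or $w_{s,i}\in U'_{m+1}\setminus U'_m$. By Lemma 1(i), there are at most $Cnh_0^k(r_{m+1}-r_m)$ such nodes. Hence

$$r_{m+1}-r_m\gtrsim r_m(1-r_m/2).$$

Since $r_0\ge1/n$, we have $r_m>1$ after $O(\Lambda)$ steps. Now run this process from two starting nodes. The four volumes sum to more than $2$, so the two processes share a grid cube in network $t$ or in network $s$. Thus any two nodes of $I(Q)$ are $O(\Lambda)$ steps apart.

For general $i,j$, keep the cube of $w_{t,i}$ fixed, and move through adjacent cubes in $z$ until reaching the cube of $z_j$. Every product cube visited contains a target, and the move takes $O(1+\|z_i-z_j\|/h_0)$ steps. Therefore $\rho(i,j)\lesssim\|z_i-z_j\|+\Lambda h_0$, and (S1) completes the proof. ∎

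Fix $K_2$ so large that $\rho(i,j)\le K_2h$ whenever $\|z_i-z_j\|_\infty\le3h$.

## C Proof of Theorem 1

**Outline.** Section C.1 analyzes one patch. Section C.2 shows that the pooled matrices nearly annihilate polynomials in $z$, and are coercive modulo such polynomials. Section C.3 deduces that every solution of (8) is close to a smooth function of $z$. Section C.4 combines the two runs and shows that this function belongs to $\mathcal G(K)$.

All grids now have mesh $h$. For a function $p$ of $z$, write $\mathbf p=(p(z_i))_i$.

### C.1 One patch

**Lemma 5.** *On $\Omega_0$, every patch $b=b(t,o)$ has $|b|\asymp nh^{d_t}$. Put $R_{t,o}=\mathbb E(\hat R_{t,o}\mid\mathcal H)$, and let $p$ be a polynomial in $z$ with $\|p\|_{C^\beta}\le1$. Then:*

*(i) $\|R_{t,o}\mathbf p\|_\infty\lesssim h^\beta$;*

*(ii) on $\Omega_t$, $\|(\hat R_{t,o}-R_{t,o})\mathbf p\|_\infty\lesssim\sigma$;*

*(iii) on $\Omega_t$, for every vector $v$,*

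$$v^\top\hat R_{t,o}v\ge c\min_g\sum_{i\in b}\{v_i-g(y_{t,i})\}^2-C\delta\sum_{i\in b}v_i^2,$$

*where $g$ ranges over polynomials in $y$.*

*Proof.* We drop the index $t$ from $y$, $x$, $\Phi$ and $\Gamma$.

*Step 1: local coordinates.* Put $\eta_i=(y_i-y_o)/h$. By (S4), the patch contains all targets in the grid cube of $y_o$, and $\|\eta_i\|\lesssim1$ on $b$. Lemma 1(i) therefore gives $|b|\asymp nh^{d_t}$. It also shows that the Gram matrix of the monomials $\eta_i^\alpha$, divided by $|b|$, has all eigenvalues of order $1$.

For a tuple of landmarks, let $J$ be the matrix with rows $\nabla_y\Gamma(y_o,y_{a_q})^\top$. Its entries are bounded. By (S1)–(S3) and Taylor's formula,

$$
\xi_i^{(l)}=J\eta_i+O(\delta),\qquad i\in b. \tag{S5}
$$

This holds for $l=0$, for all $l$ on $\Omega_t$, and for the conditional means of all copies. Consequently,

$$\det\Big(|b|^{-1}\sum_{i\in b}\xi_i^{(0)}\xi_i^{(0)\top}\Big)=\det(J)^2\det\Big(|b|^{-1}\sum_{i\in b}\eta_i\eta_i^\top\Big)+O(\delta).$$

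By Lemma 2(ii), the maximizing tuple has $|\det J|\gtrsim1$. Hence $J^{-1}$ is bounded.

*Step 2: proof of (iii).* Let $B^\circ_{i\alpha}=(J\eta_i)^\alpha$. The columns of $B^\circ$ span the polynomials in $y$ on $b$, and their normalized Gram determinant is of order $1$. By (S5), both $\tilde B$ and $\hat B$ are entrywise within $O(\delta)$ of $B^\circ$.

Formula (6) has the following stability property. If its arguments have bounded entries, then $\mathcal R$ has bounded absolute row and column sums. If those entries change by $O(\kappa)$, with $\kappa\le1$, then $\mathcal R$ changes by a matrix with absolute row and column sums $O(\kappa)$.

Thus $\hat R_{t,o}$ is within $O(\delta)$ of $\mathcal R(B^\circ,B^\circ)$ in operator norm. Proposition 1(ii) gives (iii).

*Step 3: the conditional mean.* Put

$$\psi_{l,q}=\Phi^{(l)}_{a_q}-x^{(0)}_{oa_q},\qquad F_\alpha=\prod_{l=1}^{|\alpha|}\psi_{l,q_l}.$$

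For $l\ge1$, different pairs $(i,l)$ use disjoint sets of fresh edges. Given $\mathcal H$, the rows of $\hat B$ are therefore independent, and so are the factors within each entry. Hence $B=\mathbb E(\hat B\mid\mathcal H)$ has entries $B_{i\alpha}=h^{-|\alpha|}F_\alpha(y_i)$. Proposition 1(iii) gives the exact identity

$$R_{t,o}=\mathcal R(\tilde B,B).$$

*Step 4: approximation.* By (S2) and (S3), $\|\psi_{l,q}\|_{C^\beta}\lesssim1$ and $\psi_{l,q}(y_o)=O(\sigma)$. Also, $\nabla\psi_{l,q}(y_o)$ is within $O(\sigma)$ of the $q$th row of $J$.

Consider the square matrix of Taylor coefficients $\partial^\gamma F_\alpha(y_o)/\gamma!$, where $|\gamma|,|\alpha|\le\ell$. Its entries are bounded. If $|\gamma|<|\alpha|$, the entry is $O(\sigma)$, because some factor is not differentiated. If $|\gamma|=|\alpha|$, the entry is the coefficient of $y^\gamma$ in $(Jy)^\alpha$, up to $O(\sigma)$.

The matrix is thus within $O(\sigma)$ of a bounded block triangular matrix. The diagonal blocks represent the substitution $y\mapsto Jy$ on homogeneous polynomials, and their inverses represent substitution by $J^{-1}$. So the whole matrix has a bounded inverse.

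It follows that there are bounded coefficients $\vartheta_\alpha$ such that $\sum_\alpha\vartheta_\alpha F_\alpha$ and $(z,w)\mapsto p(z)$ have the same derivatives up to order $\ell$ at $y_o$. Their difference has bounded $C^\beta$ norm. With $\theta_\alpha=h^{|\alpha|}\vartheta_\alpha$, Taylor's formula gives, on $b$,

$$
\mathbf p=B\theta+r,\qquad\|r\|_\infty\lesssim h^\beta,\qquad|\theta_\alpha|\lesssim h\quad(\alpha\ne0).
$$

*Step 5: proof of (i) and (ii).* Proposition 1(i) gives $R_{t,o}\mathbf p=R_{t,o}r$, which proves (i). It also gives

$$(\hat R_{t,o}-R_{t,o})\mathbf p=\hat R_{t,o}(B-\hat B)\theta+(\hat R_{t,o}-R_{t,o})r.$$

On $\Omega_t$, the entries of $B-\hat B$ are $O(\sigma/h)$, and its column $\alpha=0$ vanishes. By the stability property, the two terms are $O(\sigma)$ and $O(\sigma h^{\beta-1})$. This proves (ii). ∎

### C.2 Pooling the networks

**Lemma 6.** *W.o.p., the following hold for every target $j$.*

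*(i) $\|\hat L_j\mathbf p\|_\infty\lesssim h^\beta\|p\|_{C^\beta}$ for all polynomials $p$ in $z$.*

*(ii) The rows and columns of $\hat L_j$ vanish outside $I_j=\{i\in V:\|z_i-z_j\|\le Ch\}$. For every block $Q$ containing $z_j$ and every vector $v$,*

$$v^\top\hat L_jv\ge c\min_p\sum_{i\in I(Q)}\{v_i-p(z_i)\}^2-C\delta\sum_{i\in I_j}v_i^2,$$

*where $p$ ranges over polynomials in $z$.*

*Proof.* Work on $\Omega_0$. Since $i\in b(t,o)$ if and only if $o\in b(t,i)$, Lemma 5 gives

$$
\sum_{o:\ i\in b(t,o)}|b(t,o)|^{-1}\lesssim1\qquad\text{for all }t,i. \tag{S6}
$$

(i) By linearity, it suffices to treat the finitely many monomials $p$. By Lemma 5(i) and (S6), $\|\mathbb E(\hat L_j\mathbf p\mid\mathcal H)\|_\infty\lesssim h^\beta$.

Fix a coordinate of $\hat L_j\mathbf p$. Write its deviation from its conditional mean as $T^{-1}\sum_tX_t$, according to (7). Given $\mathcal H$, the variables $X_t1_{\Omega_t}$ are independent. By Lemma 5(ii) and (S6), they are bounded by $C\sigma$.

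Each $X_t$ is centered. It is also an expression of bounded degree in the fresh edges, with coefficients whose absolute values sum to at most $n^C$. Hence $\mathbb E(X_t^2\mid\mathcal H)\le n^{C'}$, and the Cauchy–Schwarz inequality gives

$$|\mathbb E(X_t1_{\Omega_t}\mid\mathcal H)|=|\mathbb E(X_t1_{\Omega_t^c}\mid\mathcal H)|\le n^{C'}e^{-c\Lambda^2}\le h^\beta.$$

All $\Omega_t$ hold w.o.p. Hoeffding's inequality and (S1) therefore give, w.o.p.,

$$\Big|T^{-1}\sum_tX_t\Big|\le h^\beta+\sigma\Lambda/\sqrt T\le2h^\beta.$$

(ii) The statement about the support follows from (S4) and Lemma 4. Work on the intersection of all $\Omega_t$, and put

$$\mathcal E_t=\min_{F\in\mathcal F_t(Q)}\sum_{i\in I(Q)}\{v_i-F(y_{t,i})\}^2.$$

For each $P$, there are $\asymp nh^{d_t}$ targets $o$ with $y_{t,o}\in Q\times P$. All of them occur in (7), and each of their patches contains every target in $Q\times P$. Lemma 5(iii) and (S6) thus give

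$$
v^\top\hat L_jv\ge\frac cT\sum_t\mathcal E_t-C\delta\sum_{i\in I_j}v_i^2. \tag{S7}
$$

Let $(t,s)$ be separated, and let $F,G$ attain $\mathcal E_t,\mathcal E_s$. Use Lemma 1(i), then the fact that $\bar F(z)$ is the best constant approximation to $F(z,\cdot)$, and then Lemma 1(ii):

$$
\sum_{i\in I(Q)}\{F(y_{t,i})-\bar F(z_i)\}^2\lesssim n\!\int(F-\bar F)^2\le n\!\int(F-G)^2\lesssim\sum_{i\in I(Q)}\{F(y_{t,i})-G(y_{s,i})\}^2 .
$$

The last sum is at most $2(\mathcal E_t+\mathcal E_s)$. Since $\bar F$ is a polynomial,

$$\min_p\sum_{i\in I(Q)}\{v_i-p(z_i)\}^2\lesssim\mathcal E_t+\mathcal E_s.$$

Sum over the at least $T^2/M$ separated pairs. The minimum is then $O(T^{-1}\sum_t\mathcal E_t)$, and (S7) gives (ii). ∎

### C.3 Regularity of approximate solutions

**Lemma 7.** *On $\Omega_0$ and the event of Lemma 6, suppose that $u\in[0,1]^n$ satisfies $\|\hat L_ju\|_\infty\le K_3h^\beta$ for all targets $j$. Then there is a function $\phi$ on $[0,1]^k$ such that $\|\phi\|_{C^\beta}\lesssim1$ and, for every grid cube $Q$,*

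$$\sum_{i\in I(Q)}\{u_i-\phi(z_i)\}^2\lesssim nh^{k+2\beta}.$$

*Proof.* For a grid cube $Q$, let $Q^*$ be the block formed by $Q$ and the grid cubes that touch it. Let $p_Q$ be the least-squares polynomial fit to $u$ on $I(Q^*)$, and put

$$E^2=\max_Q\frac1{nh^k}\sum_{i\in I(Q^*)}\{u_i-p_Q(z_i)\}^2.$$

*Step 1: gluing the fits.* If $Q'$ touches $Q$, both fits use $I(Q)$. Lemma 1(i) then gives $h^{-k}\int_Q(p_Q-p_{Q'})^2\lesssim E^2$. By rescaling and equivalence of norms on polynomials,

$$
|\partial^\gamma(p_Q-p_{Q'})|\lesssim Eh^{-|\gamma|} \tag{S8}
$$

within distance $O(h)$ of $Q$. Summing along a chain of cubes extends (S8) to every $Q'$ within distance $O(h)$ of $Q$. Similarly, $|p_Q|\lesssim1$ on $Q^*$, because a least-squares fit has no larger empirical norm than $u$.

Take a smooth partition of unity $(\chi_Q)$ on $[0,1]^k$, with $\chi_Q$ supported in $Q^*$ and $|\partial^\gamma\chi_Q|\lesssim h^{-|\gamma|}$. Put $\phi=\sum_Q\chi_Qp_Q$. Then $\|\phi\|_\infty\lesssim1$. Since $\phi-p_Q=\sum_{Q'}\chi_{Q'}(p_{Q'}-p_Q)$, (S8) gives

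$$
|\partial^\gamma(\phi-p_Q)|\lesssim Eh^{-|\gamma|}\quad\text{on }Q,\qquad|\gamma|\le\beta. \tag{S9}
$$

In particular, the derivatives of $\phi$ of order $\beta$ are $O(Eh^{-\beta})$. By Lemma 11, for every $\eta>0$,

$$\|\phi\|_{C^\ell}\le\eta Eh^{-\beta}+C_\eta.$$

The norm $\|p_Q\|_{C^\beta}$ is bounded by a constant times the derivatives of $p_Q$ of order at most $\ell$ at one point of $Q$. Hence (S9) gives

$$
h^\beta\|p_Q\|_{C^\beta}\lesssim(\eta+h)E+C_\eta h^\beta, \tag{S10}
$$

with an implied constant that does not depend on $\eta$.

*Step 2: bounding $E$.* Let $Q$ attain the maximum, take $j\in I(Q)$, and put $v=u-\mathbf p_Q$. By (S8) and Lemma 1(i),

$$\sum_{i\in I_j}v_i^2\lesssim nh^kE^2,\qquad\sum_{i\in I_j}|v_i|\lesssim nh^kE.$$

Lemma 6(ii), applied to the block $Q^*$, gives

$$(c-C\delta)\,nh^kE^2\le v^\top\hat L_jv\lesssim nh^kE\,\|\hat L_jv\|_\infty .$$

By the assumption on $u$, Lemma 6(i) and (S10),

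$$\|\hat L_jv\|_\infty\lesssim(\eta+h)E+(K_3+C_\eta)h^\beta.$$

Choose $\eta$ to be a small constant. Since $h$ and $\delta$ are small, the term containing $E$ can be absorbed, and $E\lesssim h^\beta$. Both conclusions now follow from Step 1. ∎

### C.4 Completion of the proof

Work on the events above for both runs, and assume that $h/\tau$ is sufficiently small.

*Step 1: the algorithm finds a solution.* By Lemma 4, the points $z_o$, $o\in\mathcal N$, are at distance $\gtrsim\tau$ from one another. Hence $|\mathcal N|\lesssim\tau^{-k}$, which is below $\log n$ for large $n$.

Take $U=Z$, and obtain $\zeta_o$ by rounding $z_o$ down to $\tau\mathbb Z^k$. The columns of $Z$ are values of polynomials, since $\ell\ge1$. For large $K_3$, Lemma 6(i) gives (8), and Lemma 4 gives (9) and the requirement in line 3 of Algorithm 1. Thus the algorithm returns a feasible matrix $U$, with some array $\zeta$.

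*Step 2: the two runs agree.* Apply Lemma 7 to each column of $U$ in each run. This gives maps $\phi_1,\phi_2:[0,1]^k\to\mathbb R^k$ with bounded $C^\beta$ norms. The nodes of $V_3$ are targets in both runs, so for every grid cube $Q$,

$$\sum_{i\in V_3:\ z_i\in Q}\|\phi_1(z_i)-\phi_2(z_i)\|^2\lesssim nh^{k+2\beta}.$$

On $Q$, each coordinate of $\phi_1-\phi_2$ is a polynomial plus $O(h^\beta)$. By Lemma 1(i) for $V_3$, this polynomial is itself $O(h^\beta)$ on $Q$. Hence $\|\phi_1-\phi_2\|_\infty\lesssim h^\beta$. Every node is a target in some run, so with $\phi=\phi_1$,

$$
\sum_{i=1}^n\|u_i-\phi(z_i)\|^2\lesssim nh^{2\beta}\lesssim\frac{\Lambda^8}T+\Lambda^{10\beta}n^{1-2\beta/d}. \tag{S11}
$$

*Step 3: $\phi$ belongs to $\mathcal G(K)$.* Given $z$, Lemma 7 provides a target $i$ of run 1 in the same grid cube with $\|u_i-\phi(z_i)\|\lesssim h^\beta$. By maximality of $\mathcal N$, some $o\in\mathcal N$ has $\rho(i,o)\le\tau$. Then $\|z-z_o\|\lesssim\tau$ by Lemma 4, and $\|\phi(z)-\zeta_o\|\lesssim\tau$ by (9). Line 3 of Algorithm 1 and Lemma 4 now give

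$$
\|\phi(z)-\phi(z')\|\ge c\|z-z'\|-C\tau\qquad\text{for all }z,z'. \tag{S12}
$$

The constants here, and the bound on $\|\phi\|_{C^\beta}$, do not depend on $\tau$. We claim that

$$\|\phi(z)-\phi(z')\|\ge(c-C'\sqrt\tau)\|z-z'\|.$$

If $\|z-z'\|\ge\sqrt\tau$, this follows directly from (S12). Otherwise, let $e$ be the unit vector along $z'-z$. The unit cube contains a segment of length $\sqrt\tau$, parallel to $e$ and within $O(\sqrt\tau)$ of $z$. Applying (S12) to its endpoints and using $\|\phi\|_{C^2}\lesssim1$ gives $\|D\phi(z)e\|\ge c-O(\sqrt\tau)$. Taylor's formula between $z$ and $z'$ proves the claim.

For a small constant $\tau$, it follows that $\phi\in\mathcal G(K)$ for a constant $K$. Together with (S11), this proves Theorem 1. ∎

## D Proof of Theorem 2

We first show that a smooth change of coordinates cannot absorb independent displacements of the nodes. Let $e_1$ denote the first coordinate vector.

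**Lemma 8.** *Fix $K$ and $c_0>0$. Suppose that $\Delta\ge c_0n^{-\beta/d}$, that $I$ is a set of at least $c_0n$ nodes, and that $\bar z_i\pm\Delta e_1\in[0,1]^k$ for $i\in I$. Let $s_i$ be independent uniform signs. For all large $n$ and every fixed $\hat Z$,*

$$
\Pr\Big[\inf_{\phi\in\mathcal G(K)}\sum_{i\in I}\|\hat z_i-\phi(\bar z_i+\Delta s_ie_1)\|^2<\frac{|I|\Delta^2}{16K^2}\Big]\le e^{-|I|/10}.
$$

*Proof.* By Lemma 12, $\mathcal G(K)$ contains a net of radius $\Delta/(2K)$, for the uniform Euclidean distance, whose log-cardinality is $O(\Delta^{-k/\beta})=O(n^{k/d})=o(n)$.

If the event occurs with some $\phi$, then at least $3|I|/4$ nodes have error below $\Delta/(2K)$. For a nearest element $\phi'$ of the net, those nodes have error below $\Delta/K$.

The two points $\phi'(\bar z_i\pm\Delta e_1)$ are at least $2\Delta/K$ apart. So at most one value of $s_i$ gives error below $\Delta/K$. For a fixed $\phi'$, Hoeffding's inequality bounds the probability by $e^{-|I|/8}$. A union bound over the net completes the proof. ∎

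**Construction.** Let $\bar z_i,w_i',w_i''$ be independent and uniform on their cubes, and let $s_i$ be independent uniform signs. Put $z_i=\bar z_i+\Delta s_ie_1$, with the first coordinate taken modulo $1$. Put $w_{t,i}=w_i'$ for odd $t$ and $w_{t,i}=w_i''$ for even $t$. Then $z_i,w_i',w_i''$ are independent and uniform. All pairs of networks with different parity are separated, so Condition 2 holds for $M\ge3$.

The edges are Bernoulli, with kernels of the form

$$f_\Psi(y,y')=\operatorname{expit}\langle\Psi(y),\Psi(y')\rangle,\qquad\operatorname{expit}(x)=1/(1+e^{-x}).$$

Here $\Psi$ is a bijection of $[0,1]^d$ with $\|\Psi-\mathrm{id}\|_{C^\beta}\le1/(2d)$. The derivatives of $f_\Psi$ are bounded. Also, by a change of variables,

$$\int\{f_\Psi(y,x)-f_\Psi(y',x)\}^2dx\gtrsim\int\langle\Psi(y)-\Psi(y'),x\rangle^2dx\gtrsim\|y-y'\|^2.$$

So Conditions 3 and 4 hold for large $M$. It suffices to prove the lower bound with the larger of the two terms in (1).

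**Case 1: $1/T\ge n^{1-2\beta/d}$.** Take $\Psi=\mathrm{id}$ and $\Delta=c_1(nT)^{-1/2}$ for a small constant $c_1$. Then $\Delta\ge c_1n^{-\beta/d}$. Let $I$ be the set of nodes for which the first coordinate of $\bar z_i$ lies in $[1/4,3/4]$. With probability tending to one, $|I|\ge n/3$.

Condition on all $\bar z_i,w_i',w_i''$ and on the signs outside $I$. Let $\mathbb P$ be the joint law of $(s_i)_{i\in I}$ and the data. Let $\mathbb Q$ be the law under which these signs are uniform and the data are generated independently of them, with $z_i=\bar z_i$ for $i\in I$. Each log-odds differs by $O(\Delta)$ between the two laws, so

$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\lesssim n^2T\Delta^2=c_1^2n.$$

For a given estimator, let $\mathcal A$ be the event in Lemma 8. That lemma gives $\mathbb Q(\mathcal A)\le e^{-|I|/10}$. By the data-processing inequality,

$$\mathbb P(\mathcal A)\le\frac{\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{|I|/10}\le\frac14$$

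for small $c_1$ and large $n$. Thus the loss is $\gtrsim n\Delta^2\asymp1/T$ with probability at least $1/2$.

**Case 2: $1/T<n^{1-2\beta/d}$.** Put $\lambda=1/\lceil n^{1/d}\rceil$ and $\Delta=c_1\lambda^\beta$. Partition $[0,1]^d$ into cells of side $\lambda$. Fix a smooth function $\chi$ that equals $1$ on $[1/4,3/4]^d$ and vanishes outside $[1/8,7/8]^d$. Let $\chi_R$ be its rescaling to a cell $R$. For signs $\theta=(\theta_R)$, define

$$\Psi_\theta(y)=y+\Delta\sum_R\theta_R\chi_R(y)\,e_1.$$

For small $c_1$, this map is a bijection of each cell and satisfies $\|\Psi_\theta-\mathrm{id}\|_{C^\beta}\le1/(2d)$. Draw independent uniform sign arrays $\theta',\theta''$, independently of the latent vectors. Use $\Psi_{\theta'}$ in the odd networks and $\Psi_{\theta''}$ in the even networks. The supremum in Theorem 2 is at least the average over this prior.

Let $R_i'$ and $R_i''$ be the cells containing $(\bar z_i,w_i')$ and $(\bar z_i,w_i'')$. Call node $i$ *isolated* if both of the following hold:

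- in every coordinate, both points lie in the middle third of their cells;
- no other node $j$ has $R_j'=R_i'$ or $R_j''=R_i''$.

A node is isolated with probability at least $3^{-2d}(1-2/n)^{n-1}$. Changing one node's variables changes the number of isolated nodes by at most five. By the bounded differences inequality, this number is $\gtrsim n$ with probability tending to one.

For isolated nodes, the signs $s_i$, $s_i\theta'_{R_i'}$ and $s_i\theta''_{R_i''}$ are all independent and uniform. Let $I$ be the set of isolated nodes for which the last two signs equal $-1$. Then $|I|\gtrsim n$ with probability tending to one. Since $\Delta<\lambda/12$, every $i\in I$ satisfies

$$\Psi_{\theta'}(z_i,w_i')=(\bar z_i,w_i'),\qquad\Psi_{\theta''}(z_i,w_i'')=(\bar z_i,w_i''),$$

whatever the value of $s_i$. Moreover, no other node lies in the support of $\chi_{R_i'}$ in the odd networks, or of $\chi_{R_i''}$ in the even networks. This includes nodes shifted modulo $1$, which end within $\Delta$ of the boundary, where all the bumps vanish.

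Now condition on all $\bar z_j,w_j',w_j''$, on the set $I$, and on all signs except the triples $(s_i,\theta'_{R_i'},\theta''_{R_i''})$ with $i\in I$. The signs $(s_i)_{i\in I}$ remain independent and uniform. No edge probability in any network depends on them, so they are independent of $\hat Z$. By Lemma 8, the loss is $\gtrsim n\Delta^2\asymp n^{1-2\beta/d}$ with probability tending to one, uniformly in $T$. ∎

## E Additional Technical Lemmas

**Lemma 9** (Tropp, 2012, Theorem 1.1). *Let $X_i$ be independent positive semidefinite $N\times N$ matrices with operator norm at most $B$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\sum_i\mathbb EX_i$. With probability at least $1-2N\exp\{-\mu_{\min}/(8B)\}$, all eigenvalues of $\sum_iX_i$ lie in $[\mu_{\min}/2,\,2\mu_{\max}]$.*

**Lemma 10** (Bernstein's inequality; Vershynin, 2018, Section 2.8). *Let $X_1,\dots,X_N$ be independent and centered, with $\mathbb E\exp(|X_i|/B)\le2$. For an absolute constant $c>0$ and all $u>0$,*

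$$\Pr\Big(\Big|N^{-1}\sum_iX_i\Big|>Bu\Big)\le2\exp\{-cN\min(u^2,u)\}.$$

**Lemma 11** (Ehrling's inequality). *For every integer $r\ge1$ and $\eta>0$, there is $C_\eta$ such that every $C^r$ function $g$ on a unit cube of fixed dimension satisfies*

$$\|g\|_{C^{r-1}}\le\eta\max_{|\gamma|=r}\|\partial^\gamma g\|_\infty+C_\eta\|g\|_\infty .$$

This is the standard consequence of the compactness of the embedding $C^r\subset C^{r-1}$.

**Lemma 12** (van der Vaart and Wellner, 1996, Theorem 2.7.1). *For $0<\eta\le1$, the set $\{g:[0,1]^k\to\mathbb R:\|g\|_{C^\beta}\le K\}$ can be covered by $\exp(C\eta^{-k/\beta})$ uniform balls of radius $\eta$, where $C$ depends only on $(k,\beta,K)$.*
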